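\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vL}{\boldsymbol{\Lambda}}
\newcommand{\vS}{\boldsymbol{\Sigma}}
\newcommand{\vO}{\boldsymbol{\Omega}}

\title{Finite Mixtures of Hidden Truncation Hyperbolic Distributions: A Corrected Identifiability Theorem and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Murray, Browne and McNicholas on the identifiability of finite mixtures of skew-normal, skew-$t$ and hidden truncation hyperbolic (HTH) distributions is re-examined. It is false as stated, and counterexamples are given both to this result and to the general criterion from which it was deduced. An exact replacement is then established: every linear relation among these distributions comes from one identity, which reverses the sign of a column of the skewness matrix. No restriction is placed on the dimension, the number of components or the parameters. Identifiability follows for almost every mixture, and for the whole class when opposite columns are excluded. The proof covers the three families at once and uses neither Bessel function asymptotics nor any earlier identifiability result.
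\end{abstract}

\section{Introduction}

In model-based clustering, a population is described by a distribution
\begin{equation}\label{eq:mix}
\sum_{g=1}^G\pi_gF_g,\qquad \pi_g>0,\quad \sum_{g=1}^G\pi_g=1,
\end{equation}
and each $F_g$ is read as a cluster. That reading presupposes that the mixture determines its components.

The study of this question for finite mixtures goes back to \citet{teicher63}, who separated components by the growth of their transforms, and to \citet{yakowitz68}, who showed that identifiability amounts to linear independence. Elliptical and generalized hyperbolic mixtures were treated by \citet{holzmann06} and \citet{browne15}, respectively. Among hidden truncation models, \citet{otiniano15} consider univariate skew-normal and skew-$t$ mixtures, \citet{ho19} describe the Fisher singularities of univariate skew-normal mixtures, and \citet{jain19} give sufficient conditions for identifiability of two-component multivariate skew-normal mixtures with one known component. A recent classification of linear relations, for multivariate logistic laws and their parameter derivatives, is given by \citet{shi26}.

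\citet{murray17} introduced the HTH distribution. Their main theoretical result is a general criterion for identifiability (their Theorem~1), from which they conclude that the skew-normal, skew-$t$ and HTH families generate identifiable finite mixtures (their Corollary~1). \emph{Both statements are false, so neither can be proved at its stated strength.} What is proved here instead is a necessary and sufficient condition for two such mixtures to coincide, on the whole parameter space. We are not aware of an earlier proof of this condition.

The distributions, and the two classical theorems on which the proof relies, are recalled in Section~\ref{sec:back}. The counterexamples and the corrected theorem come next (Section~\ref{sec:ident}), followed by the proof (Section~\ref{sec:proof}) and the resulting identifiability statements (Section~\ref{sec:special}).

\section{Background}\label{sec:back}

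\subsection{The Skew-Normal, Skew-$t$ and HTH Distributions}

All three families have the stochastic representation
\begin{equation}\label{eq:rep}
\vX=\vmu+\sqrt W\,(\vL\mathbf U+\vS^{1/2}\mathbf K).
\end{equation}
Here $\vmu\in\R^p$, the matrix $\vS$ is positive definite, and $\vL=(\va_1,\ldots,\va_q)$ is a $p\times q$ skewness matrix. The vector $\mathbf U$ has $q$ independent standard half-normal entries, $\mathbf K\sim\mathcal N_p(\zero,\mathbf I_p)$, and $W,\mathbf U,\mathbf K$ are independent. For the skew-normal distribution, $W=1$. Otherwise $W$ has density proportional to
\begin{equation}\label{eq:gig}
w^{\lambda-1}\exp\{-(\psi w+\chi/w)/2\},\qquad w>0,
\end{equation}
where $(\psi,\chi,\lambda)=(0,\nu,-\nu/2)$ with $\nu>0$ for the skew-$t$ distribution, and $\psi=\chi=\omega>0$ with $\lambda\in\R$ for the HTH distribution. The first two are the canonical fundamental forms of \citet{arellano05}. They are limits of HTH distributions rather than special cases \citep[see][]{mclachlan19}, so they are carried along explicitly. Any $q\ge0$ is allowed, including $q>p$.

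Let $M$ be the law of $W$ and put $\vO=\vS+\vL\vL^\top$. Call $\kappa=(\vmu,\vO,M)$ the \emph{kernel} of $\vX$, and write $F(\kappa,\vL)$ for the law of $\vX$. This notation always presumes that $\vS=\vO-\vL\vL^\top$ is positive definite.

\subsection{Characteristic Functions}

For $Z\sim\mathcal N(0,1)$, define the entire functions $m(z)=\E(e^{iz|Z|})$ and $\xi(z)=e^{z^2/2}m(z)$. Because $m(z)+m(-z)=2\E(e^{izZ})=2e^{-z^2/2}$,
\begin{equation}\label{eq:xi}
\xi(z)+\xi(-z)=2.
\end{equation}
Also $|m(z)|\le1$ when $\operatorname{Im}z\ge0$. Using $m(z)=2e^{-z^2/2}-m(-z)$ below the real axis, we get
\begin{equation}\label{eq:m}
|m(z)|\le3\qquad\text{for } -\pi/4\le\arg z\le\pi.
\end{equation}
Conditioning on $W$ in \eqref{eq:rep} gives
\begin{equation}\label{eq:cf}
\E\big(e^{i\vt^\top\vX}\big)=e^{i\vt^\top\vmu}\,\E\Big\{e^{-W\vt^\top\vO\vt/2}\prod_{j=1}^q\xi\big(\sqrt W\,\vt^\top\va_j\big)\Big\}.
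\end{equation}

\subsection{Two Uniqueness Theorems}

The following textbook results will be used.
\begin{itemize}
\item[(U1)] If $f$ is bounded and continuous on $\operatorname{Im}\zeta\ge0$, holomorphic in the interior, and $\int_\R(1+x^2)^{-1}\ln|f(x)|\,dx=-\infty$, then $f\equiv0$ \citep[Section~II.4]{garnett81}.
\item[(U2)] A finite signed measure on $(0,\infty)$ whose Laplace transform vanishes for all large real arguments is zero \citep[Section~XIII.1]{feller71}.
\end{itemize}

\section{Finite Mixture Identifiability}\label{sec:ident}

\subsection{Two Counterexamples}

\begin{defn}\label{def:id}
Two finite mixtures are \emph{equivalent} if they give the same total weight to each parameter value. For \eqref{eq:rep} with $q$ fixed, skewness matrices that differ only in the order of their columns count as equal. A class of finite mixtures is \emph{identifiable} if any two of its members with the same distribution are equivalent.
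\end{defn}

\begin{exmp}\label{ex:flip}
Let $\vL_0$ have $q-1$ columns. By \eqref{eq:xi} and \eqref{eq:cf},
\begin{equation}\label{eq:flip}
\tfrac12F\{\kappa,(\vL_0,\va)\}+\tfrac12F\{\kappa,(\vL_0,-\va)\}=F\{\kappa,(\vL_0,\zero)\}.
\end{equation}
The right-hand side does not depend on $\va$. Hence, in each of the three families and for all $p,q\ge1$, a continuum of inequivalent two-component mixtures share one distribution. For instance, take $p=q=1$, $\mu=0$ and any $M$. The equal mixture of the two components $(\Sigma,\Lambda)=(16/25,\pm3/5)$ coincides with that of $(\Sigma,\Lambda)=(9/25,\pm4/5)$. This refutes Corollary~1 of \citet{murray17}.
\end{exmp}

No novelty is claimed for \eqref{eq:flip}. For the density $2\phi(x)\Phi(\alpha x)$ of \citet{azzalini85}, it is just $\Phi(\alpha x)+\Phi(-\alpha x)=1$.

Theorem~1 of \citet{murray17} concerns $H_\theta=\int F(\cdot\mid y,\theta)\,d\Gamma(y)$. It asserts that finite mixtures of the $H_\theta$ are identifiable provided that $H_\theta$ determines $\Gamma$ and that finite mixtures of the $F(\cdot\mid y,\theta)$ are identifiable for each $y$.

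\begin{exmp}
Let $\theta\in\{0,1,2,3\}$, let $\Gamma$ be uniform on $\{0,1\}$, and let $F(\cdot\mid y,\theta)$ be the point mass at $(\theta+y)\bmod4$. For each $y$, these four point masses are linearly independent. Further, $H_\theta$ is uniform on $\{\theta,(\theta+1)\bmod4\}$, and so it determines both $\theta$ and $\Gamma$. Nevertheless, $(H_0+H_2)/2=(H_1+H_3)/2$.
\end{exmp}

\subsection{The Corrected Theorem}

Introduce variables $y_\va$, $\va\in\R^p$, subject only to
\begin{equation}\label{eq:y}
y_\va+y_{-\va}=2.
\end{equation}
That is, $y_\zero=1$, and choosing one vector from each pair $\{\va,-\va\}$ with $\va\ne\zero$ gives independent indeterminates. Associate with $\vL=(\va_1,\ldots,\va_q)$ the polynomial $P_{\vL}=y_{\va_1}\cdots y_{\va_q}$. The following theorem says that \eqref{eq:flip} is the only source of non-identifiability. The components may come from different families and have different values of $q$.

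\begin{thm}\label{thm:main}
For real $c_1,\ldots,c_G$, we have $\sum_{g}c_gF(\kappa_g,\vL_g)=0$ if and only if
\begin{equation}\label{eq:poly}
\sum_{g:\,\kappa_g=\kappa}c_gP_{\vL_g}=0\qquad\text{for every kernel }\kappa.
\end{equation}
\end{thm}

Sufficiency is immediate from \eqref{eq:cf}, because the values $y_\va=\xi(\sqrt W\,\vt^\top\va)$ satisfy \eqref{eq:y}. Necessity is proved in the next section.

\section{Proof of Necessity}\label{sec:proof}

A relation among characteristic functions can be split according to the exponential behaviour of its terms. It can also be conjugated. Together, these two operations lower its degree until no skewness is left.

\subsection{Notation}

Until Section~\ref{sec:multi}, let $p=1$ and write $\kappa=(\mu,\sigma^2,M)$. Polynomials have real coefficients and are expressed in the indeterminates $y_a$, $a>0$. The \emph{weight} of a monomial $y_{a_1}\cdots y_{a_k}$ is $a_1^2+\cdots+a_k^2$. If every monomial of $P$ has weight less than $\sigma^2$, put
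\[
\varphi_{\kappa,P}(s)=e^{i\mu s}\,\E\Big\{e^{-\sigma^2Ws^2/2}\,P\big|_{y_a=\xi(a\sqrt Ws)}\Big\},\qquad s\in\R.
\]
A \emph{relation} is a finite family $(P_\kappa)$ of such polynomials for which $\sum_\kappa\varphi_{\kappa,P_\kappa}(s)=0$ for all large positive $s$. Every monomial of $P_{\vL}$ has weight at most $\vL\vL^\top<\sigma^2$, and $\varphi_{\kappa,P_{\vL}}$ is the characteristic function of $F(\kappa,\vL)$. It is therefore enough to show that in every relation all $P_\kappa$ are zero.

A \emph{term} of a relation is a monomial of some $P_\kappa$, taken with its coefficient and its kernel. Define $\tau>0$ by $\tau^2=\sigma^2-\text{weight}$, and define the \emph{exponent} of the term to be the polynomial
\[
Q(s)=\begin{cases}i\mu s-\tau^2s^2/2&\text{if }W=1,\\ i\mu s-bs,\quad b=\tau\sqrt\chi,&\text{if $W$ has density \eqref{eq:gig}}.\end{cases}
\]
For a fixed kernel, the exponent and the weight determine each other.

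\subsection{Separation by Exponent}

Let $S_R=\{s:|s|>R,\ -\pi/4<\arg s<7\pi/8\}$. What matters about this sector is that its opening exceeds $\pi$.

\begin{lem}\label{lem:growth}
Let $P$ be a monomial with kernel $\kappa$ and exponent $Q$. For $R$ large, there is a holomorphic function $B$ of polynomial growth on $S_R$ such that $\varphi_{\kappa,P}(s)=e^{Q(s)}B(s)$ for real $s>R$.
\end{lem}

\begin{proof}
Let $P=y_{a_1}\cdots y_{a_k}$, $h(z)=\prod_jm(a_jz/\tau)$ and $V=\tau^2W$, so that
\[
\varphi_{\kappa,P}(s)=e^{i\mu s}\,\E\big\{e^{-Vs^2/2}h(s\sqrt V)\big\}.
\]
All $a_j$ are positive, so \eqref{eq:m} gives $|h(z)|\le3^k$ for $-\pi/4\le\arg z\le\pi$. If $W=1$, take $B(s)=h(\tau s)$.

Otherwise $V$ has density $Cv^{\lambda-1}\exp\{-(\beta v+b^2/v)/2\}$, where $\beta=\psi/\tau^2$. For $s>0$, put $z=s\sqrt v$ and then make the Cauchy--Schl\"omilch substitution $\eta=z-bs/z$. With $r=\sqrt{\eta^2+4bs}$,
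\[
z=\frac{r+\eta}2,\qquad \frac{bs}z=\frac{r-\eta}2,\qquad vs^2+\frac{b^2}v=\eta^2+2bs,\qquad \frac{dv}v=\frac{2\,d\eta}r.
\]
Hence $\varphi_{\kappa,P}=e^QB$, where
\begin{equation}\label{eq:B}
B(s)=2Cs^{-2\lambda}\int_\R\exp\Big(-\frac{\eta^2}2-\frac{\beta z^2}{2s^2}\Big)\frac{z^{2\lambda}h(z)}r\,d\eta.
\end{equation}

Now let $s\in S_R$, using principal branches. The numbers $z$ and $bs/z$ have the same imaginary part, which has the sign of $\operatorname{Im}s$, and their product is $bs$. So $\arg z$ lies between $0$ and $\arg s$. Therefore the integrand is holomorphic in $s$, and $|h(z)|\le3^k$. Moreover,
\[
|r|^2\ge4b|s|\sin(\pi/8),\qquad \max(|z|,|bs/z|)\le|\eta|+\sqrt{b|s|}.
\]
For $R$ large, we thus have $|r|\ge1$, $b|s|\ge1$ and $|\beta z^2/(2s^2)|\le1+\eta^2/4$. The integrand in \eqref{eq:B} is then bounded in modulus by
\[
3^ke^{1-\eta^2/4}\big(|\eta|+\sqrt{b|s|}\big)^{2|\lambda|},
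\]
so $B$ is holomorphic and of polynomial growth on $S_R$.
\end{proof}

The next lemma applies the dominant-term argument of \citet{teicher63} in a complex direction, as in the classical uniqueness theorem of Carlson.

\begin{lem}\label{lem:split}
In any relation, the terms with a given exponent form a relation.
\end{lem}

\begin{proof}
Group the terms by exponent. By Lemma~\ref{lem:growth} and the identity theorem, $\sum_Qe^QB_Q=0$ on some $S_R$, with each $B_Q$ holomorphic and of polynomial growth. Discard those $B_Q$ that vanish identically, and suppose that some remain.

Choose $\alpha\in(-\pi/4,-\pi/8)$ so that $\operatorname{Re}(ce^{in\alpha})\ne0$ whenever $cs^n$ is the leading term of a difference of two distinct exponents. Here $n$ is $1$ or $2$, so only finitely many $\alpha$ are excluded. The map $s(\zeta)=e^{i\alpha}(\zeta+2iR)$ sends $\operatorname{Im}\zeta\ge0$ into $S_R$. For real $x$, any two of the functions $\operatorname{Re}Q\{s(x)\}$ differ by a nonconstant polynomial. Hence, for some $\delta>0$, one of them exceeds all the others by at least $\delta x$ as $x\to+\infty$. For this $Q$, dividing the identity by $e^Q$ shows that $B_Q\{s(x)\}=O(e^{-\delta x/2})$. Then (U1) applies to $B_Q\{s(\zeta)\}/(\zeta+i)^N$ for $N$ large and gives $B_Q\equiv0$, a contradiction.
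\end{proof}

\subsection{Univariate Case}

We argue by minimal degree, a device familiar from results on algebraic relations among antiderivatives \citep[cf.][]{ostrowski46}. Suppose that there is a nonzero relation, and take one for which $d=\max_\kappa\deg P_\kappa$ is least. By Lemma~\ref{lem:split}, we may assume that all its terms have the same exponent $Q$. Then all its kernels have the same location $\mu$, and within each $P_\kappa$ all monomials have the same weight.

\emph{Step 1: each $P_\kappa$ is constant.} For real $z$, we have $\overline{\xi(z)}=\xi(-z)=2-\xi(z)$. Complex conjugation therefore gives another relation, in which $\mu$ becomes $-\mu$ and $P_\kappa(y)$ becomes
\[
P_\kappa(2-y)=P_\kappa(-y)+D_\kappa(y).
\]
Here the substitutions are made in every variable, and the equation defines $D_\kappa$. Each monomial of $D_\kappa$ properly divides a monomial of $P_\kappa$, so it has smaller weight and its degree is less than $d$. Thus all terms of the $P_\kappa(-y)$ have exponent $Q(s)-2i\mu s$, and no term of any $D_\kappa$ has. By Lemma~\ref{lem:split}, the $D_\kappa$ form a relation, and by minimality they all vanish.

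It follows that $P_\kappa$ is unchanged when $2$ is added to every variable. A periodic polynomial in one variable is constant, so $P_\kappa$ is constant in the direction $(1,\ldots,1)$, i.e.,
\[
\sum_{a>0}\frac{\partial P_\kappa}{\partial y_a}=0.
\]
Differentiation in $y_a$ lowers the weight by $a^2$, so no two of these summands share a monomial. Each of them therefore vanishes, and $P_\kappa$ is a constant $c_\kappa$.

\emph{Step 2: the constants vanish.} Cancelling $e^{i\mu s}$ and applying (U2) gives
\[
\sum_\kappa c_\kappa\operatorname{Law}(\sigma^2W)=0.
\]
Now $\tau=\sigma$. If $Q$ is quadratic, it determines $\kappa$, so there is only one summand and $c_\kappa=0$. If $Q$ is linear, the laws have densities proportional to
\[
v^{\lambda-1}e^{-\beta v/2}\cdot e^{-b^2/(2v)},\qquad \beta=\psi/\sigma^2,
\]
with a common value of $b^2=\chi\sigma^2$. The pair $(\beta,\lambda)$ determines $\kappa$: we have $\omega^2=\beta b^2$ if $\beta>0$ and $\nu=-2\lambda$ if $\beta=0$, and then $\sigma^2=b^2/\chi$. Among the summands with $c_\kappa\ne0$, take the smallest $\beta$ and then the largest $\lambda$. This summand dominates the others as $v\to\infty$, so the sum cannot vanish. In both cases the relation is zero, a contradiction. This proves Theorem~\ref{thm:main} for $p=1$.

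\subsection{Multivariate Case}\label{sec:multi}

We use a generic projection, as in \citet{yakowitz68}. Let $\va,\va'$ range over all columns of all the $\vL_g$. Choose $\vt\ne\zero$ outside the zero sets of those of the finitely many polynomials
\[
\vt^\top(\va\pm\va'),\qquad \vt^\top(\vmu_g-\vmu_h),\qquad \vt^\top(\vO_g-\vO_h)\vt
\]
that are not identically zero. If $\vX\sim F(\kappa,\vL)$, then $\vt^\top\vX$ has the form \eqref{eq:rep} with kernel $(\vt^\top\vmu,\vt^\top\vO\vt,M)$ and skewness matrix $\vt^\top\vL$. By the choice of $\vt$, distinct kernels stay distinct, and $y_\va\mapsto y_{\vt^\top\va}$ only renames the variables that occur. The univariate case, applied to the projection of $\sum_gc_gF(\kappa_g,\vL_g)=0$, now gives \eqref{eq:poly}. \qed

\section{Identifiable Cases}\label{sec:special}

\begin{cor}\label{cor:id}
Fix $p,q\ge1$. Two finite mixtures of skew-normal, skew-$t$ or HTH distributions that have the same distribution are equivalent under any one of the following conditions.
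\begin{enumerate}
\item[(i)] All skewness columns of both mixtures lie in a set $A$ with $A\cap(-A)\subseteq\{\zero\}$.
\item[(ii)] The components of the first mixture have distinct kernels, and the second mixture has no more components than the first.
\item[(iii)] In the first mixture, $\va+\va'\ne\zero$ whenever $\va$ and $\va'$ are columns, possibly identical, of the same component or of components with the same kernel.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, the polynomial $\sum_{g:\kappa_g=\kappa}\pi_gP_{\vL_g}$ is the same for both mixtures, for each $\kappa$. Setting every $y_\va$ equal to $1$ shows that they give the same total weight to $\kappa$. Recall also that $\kappa$ and $\vL$ determine $\vS$.

(i) The $y_\va$ with $\va\in A\setminus\{\zero\}$ are independent indeterminates. Each $P_{\vL}$ is a monomial in them and determines $\vL$ up to column order. Compare coefficients.

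(ii) The second mixture must have exactly one component for each kernel of the first, with the same weight and the same $P_{\vL}$. The $y_\va$ with $\va\ne\zero$ are pairwise non-proportional and of degree one, so unique factorization recovers the columns.

(iii) Fix $\kappa$, and let $A$ be the set of columns that occur with $\kappa$ in the first mixture, so that $A\cap(-A)=\emptyset$. Set $y_\va=2$ on $A$, $y_\va=0$ on $-A$, and $y_\va=1$ elsewhere. Then $P_{\vL}\le2^q$, with equality exactly when all columns of $\vL$ lie in $A$. Equality holds for every component of the first mixture with kernel $\kappa$. The total weights agree, so it also holds for every such component of the second. Now apply the argument for (i) to this kernel.
\end{proof}

In (i), one may take for $A$ the zero vector together with all vectors whose first nonzero coordinate is positive. Condition (iii) asks nothing of the second mixture, not even a bound on its number of components, and it holds for all $(\vL_1,\ldots,\vL_G)$ outside a finite union of proper linear subspaces. For $q=1$, it is also necessary for uniqueness. Indeed, if it fails, then \eqref{eq:flip} either splits a symmetric component or moves weight from two opposite components to a symmetric one.

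\section{Conclusion}

Finite mixtures of skew-normal, skew-$t$ and HTH distributions are not identifiable on the full parameter space, even when the number of components is known. The failure was shown to be due entirely to the sign-reversal identity \eqref{eq:flip}. The proof needed one integral estimate, one half-plane uniqueness argument and a reduction of degree by conjugation. For clustering, the kernels and their total weights are always identified and, for fixed $q$, all parameters are identified up to ordering outside a set of measure zero.

\end{document}
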